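# On the Query Length of Privacy-preserving Epidemiological Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In privacy-preserving epidemiological data collection, $K$ users secret-share their data among $N$ servers, any $E<N-1$ of which may collude. A data collector retrieves one linear combination over $\mathbb F_q$ and hides its coefficients from each single server. The known scheme reaches the asymptotic capacity $(N-E-1)/N$ by sending every server $N-E-1$ masked copies of the coefficient vector. We ask how many copies are needed. For fixed $q=p^b$ and $K\to\infty$, we prove that approaching the capacity requires a query of $\lceil (N-E-1)/b\rceil K-O(1)$ symbols to some server. This holds for all schemes, linear or not, and all message lengths, and it is tight when $p\ge 2N$. We also find the entire tradeoff between query length and rate when $\mathbb F_q$ has degree at least $\max\{2,N-E-1\}$ over a subfield with at least $N$ elements. Finally, over any fixed field, queries of $K+O(1)$ symbols give a rate tending to $1$ as $N/(E+1)\to\infty$.

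**Index Terms:** secure multiparty computation, epidemiological data collection, query length, asymptotic capacity

## I. Introduction

An epidemiological study typically draws a short statistic from a very large population. Cheng, Liu and Kang [1] modeled such a study as the private retrieval of a linear combination of $K$ users' messages from $N$ untrusted servers. They found the best download rate as $K\to\infty$, using the cross subspace alignment scheme of Jia, Sun and Jafar [2]. In their scheme each server returns one symbol, but it first receives a query of $(N-E-1)K$ symbols. When users are many and records are short, the queries therefore make up almost all of the collector's traffic. The coefficient vector itself has only $K$ symbols. We ask whether the factor $N-E-1$ is necessary, and what rates are possible without it.

Work on private computation [3] usually neglects the queries. For private information retrieval (PIR), the upload-constrained capacity was raised in [4], and the least upload of capacity-achieving decomposable codes was found in [5]. There the query hides one of $K$ indices, whereas here it hides one of $q^K-1$ vectors. Achievable upload–download tradeoffs for secure matrix multiplication appear in [6], [7]. The trace repair of Reed–Solomon codes [8], [9] lowers the download over extension fields, and this idea is used for secure computation in [7], [10].

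The closest converse results also concern repair. Con and Tamo [11] showed that over prime fields the cut-set bound cannot be met exactly, although it can be approached as $p\to\infty$. Li [12] showed that repair meeting this bound exactly can be made linear over the prime field. Both start from a given linear code and assume exact equality. In our problem neither the storage nor the queries are given, and the rate is optimal only in the limit.

We show that the necessary query length is governed by the degree of the field over its prime subfield. In particular, the queries of [1] are optimal over prime fields and can be shortened over extension fields.

## II. System Model

We use the model of [1]. The field size $q=p^b$, with $p$ prime, and the integers $N$ and $E\ge0$ are fixed. We put $M=N-E$ and assume $M\ge2$. All alphabets are finite, and entropies are in $q$-ary units.

The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. In the *upload phase*, user $k$ uses $W_k$ and private randomness to compute a share $D_{k,n}$ for each server $n$. The size of the shares is unrestricted. *Privacy of the users against $E$ servers* means
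$$I(D_{[1:K],\mathcal E};W_{[1:K]})=0\quad\text{whenever }|\mathcal E|\le E.\tag{1}$$

In the *computation phase*, the collector wants $W^{\mathbf f}=\sum_k f_kW_k$ for a nonzero $\mathbf f\in\mathbb F_q^K$. From $\mathbf f$ and independent randomness $Z'$ it computes queries $Q_n\in\mathfrak Q_n$. Server $n$ returns an answer $A_n$ that is a function of $Q_n$ and $D_{[1:K],n}$. The collector estimates $W^{\mathbf f}$ from the answers, $\mathbf f$ and $Z'$. We write $P_e$ for the largest error probability over $\mathbf f$.

*Privacy of the users against the collector* means that, for every $\mathbf f$,
$$I(W_{[1:K]};A_{[1:N]},Q_{[1:N]},Z'\mid W^{\mathbf f})=0.\tag{2}$$
The queries are independent of the storage, so *privacy of the collector* reduces to
$$\text{the law of each }Q_n\text{ does not depend on }\mathbf f.\tag{3}$$

A scheme must satisfy (1)–(3). Its *rate* and *query length* are
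$$R=\frac{L}{\sum_n H(A_n)},\qquad \lambda=\max_n\log_q|\mathfrak Q_n|.$$
A sequence of schemes is *admissible* if $K\to\infty$ and $P_e\to0$. The length $L$ may vary arbitrarily along the sequence. Let $C(\mu)$ be the supremum of $\liminf R$ over admissible sequences with $\limsup\lambda/K\le\mu$, and let $C(\mu)=0$ if there are none. With no constraint on $\lambda$, the asymptotic capacity is $(N-E-1)/N$ [1].

## III. Main Result

**Theorem 1.** *Let $m^*=\lceil (N-E-1)/b\rceil$. Every admissible sequence with $\liminf R\ge (N-E-1)/N$ satisfies*
$$\lambda\ge m^*K-O(1).$$
*If $p\ge2N$, then for every $K$ there is a zero-error scheme with $R=(N-E-1)/N$ and $\lambda=m^*K$.*

**Theorem 2.** *For every $q$ and every $\mu>0$,*
$$C(\mu)\le\frac{\max\{N-E-\lceil1/\mu\rceil,\,0\}}{N}.$$
*Equality holds for all $\mu>0$ if $q=q_0^{b_0}$ for a prime power $q_0\ge N$ and an integer $b_0\ge\max\{2,N-E-1\}$.*

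**Theorem 3.** *For every $q$ and every $\epsilon>0$ there is an $N_0$ such that $C(1)\ge1-\epsilon$ whenever $N\ge N_0(E+1)$. This rate is achieved with zero error and $\lambda\le K+O(1)$.*

Sections IV and V prove the converses of Theorems 1 and 2. Section VI gives one construction that matches both, and Section VII proves Theorem 3.

**Remark 1.** A diagonal argument in Theorem 1 gives $\sup_{\mu<m^*}C(\mu)<(N-E-1)/N$. So for $p\ge 2N$ the function $C$ jumps at $m^*$. The converses use neither (2) nor the fact that the users encode separately. They therefore also hold for ordinary private linear computation, including replicated storage ($E=0$).

**Remark 2.** Theorem 3 needs nonlinearity. Suppose that $K\ge2$, the queries are $\mathbb F_p$-linear in $(\mathbf f,Z')$ with $Z'$ uniform, and each answer is $\mathbb F_p$-affine in its query. Suppose also that a fixed $\mathbb F_p$-linear map of the answers always returns $W^{\mathbf f}$. Then the rate, counted in transmitted symbols, is at most $b\lambda/(b\lambda+K)$. Over a prime field with $\lambda=K$, this is $1/2$.

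To see this, work over $\mathbb F_p$. Let $G_n$ be the space of linear forms in $Q_n$, of dimension $s_n\le b\lambda$. Let $V_n\subseteq\mathbb F_q^L$ be the image of the $n$-th block of the decoder, of dimension $r_n$. Consider the map on $\bigoplus_nG_n\otimes V_n$ that adds the components and sets $\mathbf f=0$. Different message tuples give different elements of its kernel, so the kernel has dimension at least $bKL$. Choose a basis of $\mathbb F_q^L$ with $e_n$ vectors from $V_n$. By (3), setting $\mathbf f=0$ is injective on $G_n$, so the image has dimension at least $\sum e_ns_n$. Hence $bKL\le\sum s_n(r_n-e_n)\le b\lambda(\sum r_n-bL)$, which is the claim.

## IV. Proof of Theorem 1: Converse

We show that short queries force $M$ of the answers to depend essentially on hyperplanes in a space of at most $m^*$ statistics. A sumset argument then shows that such answers cannot attain the capacity.

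Put $d_n=H(A_n)/L$ and number the servers so that $d_1\le\dots\le d_N$. Let $S=D_{[1:K],[M+1:N]}$, and write
$$h(\cdot)=H(\cdot\mid S)/L,\qquad \iota(\cdot\,;\cdot)=I(\cdot\,;\cdot\mid S)/L.$$
Along a sequence, $x\approx y$ means $x-y\to0$, and $x\lesssim y$ means $\limsup(x-y)\le0$.

The quantities $h$ and $\iota$ are always computed with the coefficient vectors and query values held fixed. When these are drawn at random, $h$ and $\iota$ become random variables. A *random call* consists of a uniform nonzero $\mathbf f$ together with queries drawn for it. The variable $S$ and the queries determine the last $E$ answers, and $Z'$ is independent of the users' data given the queries. So Fano's inequality gives, for a random call,
$$\mathbb E\,h(W^{\mathbf f}\mid A_{[1:M]})\to0.\tag{4}$$
We also have $\mathbb E\,h(A_n)\le d_n$.

For a subspace $\Psi\subseteq\mathbb F_q^K$, let $W^\Psi=(W^{\mathbf f})_{\mathbf f\in\Psi}$. By (1), $h(W^\Psi)=\dim\Psi$. The first lemma says that a short answer is informative only about a small space of statistics.

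**Lemma 1.** *Let $X$ be a random variable and $g(\Psi)=\iota(X;W^\Psi)$.*

*(a) For every $\gamma>0$ there is a subspace $\Phi$ with $\dim\Phi\le h(X)/\gamma$ such that $g(\Psi)\le g(\Psi\cap\Phi)+\gamma\dim\Psi$ for all $\Psi$.*

*(b) If $\Psi$ is a uniformly random subspace of dimension $j\ge1$, then $\mathbb E\,g(\Psi)\le h(X)/\lfloor K/j\rfloor$.*

*Proof.* We have $g(\Psi)=h(X)+\dim\Psi-h(X,W^\Psi)$. Submodularity of entropy gives
$$g(\Psi)+g(\Phi)\le g(\Psi+\Phi)+g(\Psi\cap\Phi).\tag{5}$$
For (a), let $\Phi$ maximize $g(\Phi)-\gamma\dim\Phi$. Comparison with the zero space bounds $\dim\Phi$. Comparison with $\Psi+\Phi$ gives $g(\Psi+\Phi)-g(\Phi)\le\gamma\dim\Psi$, and we apply (5).

For (b), cut a random basis of $\mathbb F_q^K$ into $\lfloor K/j\rfloor$ disjoint groups of size $j$. By (5), the values of $g$ on their spans sum to at most $h(X)$. ∎

The next lemma collects known tools, with proofs for completeness. Part (a) is a form of the entropic Balog–Szemerédi–Gowers lemma [13], [14]. Part (b) uses the Kaimanovich–Vershik inequality [15].

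**Lemma 2.** *Let all variables take values in a finite abelian group.*

*(a) If $\Delta=U'-U$, and $T,T'$ are conditionally independent copies of $U$ given $\Delta$, then*
$$H(T+T'\mid\Delta)\le H(\Delta)+2I(U;U').$$

*(b) If $T,T'$ are i.i.d. and independent of $(X_1,\dots,X_r)$, then*
$$H\Big(\sum_lX_l\Big)\le H(T)+(r-1)\big[H(T+T')-H(T)\big]+\sum_l\big[H(X_l+T)-H(T)\big].$$

*Proof.* For (a), put $F=T+T'+\Delta$. Submodularity gives
$$H(F)+H(F,T,T+\Delta)\le H(F,T)+H(F,T+\Delta).$$
The terms on the right equal $H(T,T'+\Delta)$ and $H(T',T+\Delta)$, so each is at most $H(U)+H(U')$. The second term on the left equals $H(T,T',\Delta)=2H(U,U')-H(\Delta)$. The claim follows from $H(T+T'\mid\Delta)\le H(F)$.

For (b), take independent copies $T_1,\dots,T_r$ of $T$. Then
$$H\Big(\sum X_l\Big)\le H\Big(\sum(X_l+T_l)\Big)\le H\Big(\sum T_l\Big)+I\big(X_{[1:r]};(X_l+T_l)_{l}\big).$$
The last term is at most $\sum_l[H(X_l+T)-H(T)]$. For $l\ge2$, adding $T_l$ to $T_1+\dots+T_{l-1}$ raises the entropy by $I(T_l;T_1+\dots+T_l)$. This is at most $I(T_l;T_1+T_l)=H(T+T')-H(T)$. ∎

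The characteristic of the field enters through the following lemma.

**Lemma 3.** *Fix $j\ge0$ and column vectors $a_1,\dots,a_M\in\mathbb F_q^j$. Consider a sequence of tuples $(S,Y,V,A_{[1:M]})$, where $S$ is arbitrary, $Y\in\mathbb F_q^{1\times L}$ and $V\in\mathbb F_q^{j\times L}$. Put $U_n=V+a_nY$. Suppose that, for all $n$,*
$$h(Y,V)\approx j+1,\quad h(A_n\mid U_n)\approx0,\quad h(A_n)\lesssim\tfrac1{M-1},\quad h(Y\mid A_{[1:M]})\approx0.$$
*Then $M-1\le jb$.*

*Proof.* We may assume that the $a_n$ affinely span $\mathbb F_q^j$. Otherwise, replace $V$ by $U_1$ and change basis so that the $a_n$ span $\mathbb F_q^{j'}\times\{0\}$. Moving the last $j-j'$ rows of $V$ into $S$ preserves the hypotheses with $j'$ in place of $j$.

Suppose that $M-1>jb$. Then the $a_n$ are affinely dependent over $\mathbb F_p$. After renumbering,
$$U_M=\sum_{n<M}c_nU_n,\qquad c_n\in\{0,\dots,p-1\}\text{ not all zero}.\tag{6}$$
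Put $d=1/(M-1)$ and $s=j-d$.

*Step 1: consequences of the hypotheses.* The pair $(Y,U_n)$ determines $(Y,V)$, so $h(Y\mid U_n)\approx1$ and $h(U_n\mid Y)\approx h(U_n)\approx j$. Therefore
$$1\approx h(Y\mid U_n)\lesssim h(A_{[1:M]\setminus n}\mid U_n)\le h(A_{[1:M]\setminus n})\le\sum_{i\ne n}h(A_i)\lesssim1.$$
All these terms tend to $1$. It follows that
$$h(A_n)\approx d,\qquad h(U_M\mid A_{[1:M-1]})\approx j,\qquad h(U_n\mid A_n)\approx h(U_n\mid A_n,Y)\approx s.\tag{7}$$
Since $h(Y\mid A_n)\ge h(Y\mid U_n,A_n)\approx1$, we also have
$$h(A_{[1:M]}\mid A_n,Y)=h(A_{[1:M]}\mid A_n)+h(Y\mid A_{[1:M]})-h(Y\mid A_n)\approx0.\tag{8}$$

*Step 2: a variable with small doubling.* Choose $n_0=1,n_1,\dots,n_j$ such that the $a_{n_l}$ are affinely independent over $\mathbb F_q$. Let $\omega^0=\omega=(Y,V,A_{[1:M]})$. For $l=1,\dots,j$, draw a copy $\omega^l$ with fresh randomness. Its law is that of $\omega$, conditioned on $S$ and on $(U_{n_{l-1}},A_{n_{l-1}})$ taking the value that it has in $\omega^{l-1}$. Each $(S,\omega^l)$ then has the law of $(S,\omega)$.

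Let $(U',A')$ be the pair $(U_{n_j},A_{n_j})$ in $\omega^j$, and put
$$\Delta=U'-U_1=\sum_{l=1}^j(a_{n_l}-a_{n_{l-1}})Y^l,\qquad\Gamma=(A_1,A',\Delta).$$
The vectors $a_{n_l}-a_{n_{l-1}}$ are linearly independent, so $\Delta$ determines $Y^1,\dots,Y^j$. Moreover,
$$h(Y^l\mid\omega^0,\dots,\omega^{l-1})=h(Y\mid U_{n_{l-1}},A_{n_{l-1}})\approx1.$$
Thus $h(\Delta\mid\omega)=h(U'\mid\omega)\approx j$, the largest possible value. Consequently,
$$\iota(\Delta;\omega)\approx0,\qquad\iota(U',A';\omega)\approx0,\qquad h(A'\mid A_1,\Delta)\approx0,\tag{9}$$
where the second relation uses $h(A'\mid U')\approx0$ and the third applies (8) to each copy. The first and third relations give
$$\iota(\Gamma;\omega\mid A_1)\approx0.\tag{10}$$
From (9) we also get $\iota(U_1;U'\mid A_1,A')\approx0$ and
$$h(\Delta\mid A_1,A')=h(\Delta\mid A_1)+h(A'\mid A_1,\Delta)-h(A'\mid A_1)\lesssim j-d=s.$$
Given $(S,\Gamma)$, let $T,T'$ have the conditional law of $U_1$ and be independent of each other and of everything else. Then
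$$h(T+T'\mid\Gamma)\lesssim s,\qquad h(T\mid\Gamma)\approx s,\tag{11}$$
where the first relation is Lemma 2(a) conditioned on $(S,A_1,A')$, and the second follows from (7) and (10).

*Step 3: the contradiction.* Let $\Theta=(\Gamma,A_{[1:M-1]})$. By (8), (10) and (7), in that order,
$$h(U_1\mid\Theta,Y)\approx h(U_1\mid\Gamma,Y)\approx h(U_1\mid A_1,Y)\approx s.$$
Fix $n<M$. Given $Y$, the variable $U_n$ is a translate of $U_1$. Also $h(U_n\mid\Theta)\lesssim s$ by (7). Hence $\iota(Y;U_n\mid\Theta)\approx0$, and
$$\begin{aligned}h(U_n+T\mid\Theta)&=h(U_1+T\mid\Theta,Y)+\iota(Y;U_n+T\mid\Theta)\\&\le h(U_1+T\mid\Gamma)+\iota(Y;U_n\mid\Theta)\lesssim s,\end{aligned}$$
where the last step uses (11).

By (6), $U_M$ is a sum of fewer than $pM$ terms, each of them one of $U_1,\dots,U_{M-1}$. Lemma 2(b), conditioned on $(S,\Theta)$, now gives $h(U_M\mid\Theta)\lesssim j-d$. But (10) and (7) give $h(U_M\mid\Theta)\approx h(U_M\mid A_{[1:M-1]})\approx j$. This is a contradiction. ∎

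We can now prove the converse. Write $m=m^*$. If the claim fails, we may pass to a subsequence on which $\lambda-mK\to-\infty$.

**Almost every call is tight.** For a random call and $n\le M$, the chain rule gives
$$0\le h(A_{[1:M]}\mid A_n,W^{\mathbf f})\le\sum_{i\in[1:M]\setminus n}h(A_i)-1+\iota(A_n;W^{\mathbf f})+h(W^{\mathbf f}\mid A_{[1:M]}).\tag{12}$$
The last term has mean $o(1)$ by (4). So does the preceding term, by Lemma 1(b), because $\mathbf f$ is independent of $Q_n$. Also
$$\sum_{i\le M}d_i\le \frac{M}{NR}\lesssim \frac{M}{M-1}.$$
The right sides of (12) are therefore nonnegative, and their sum over $n$ has mean $o(1)$. Thus, in probability,
$$h(A_n)\to\tfrac1{M-1},\qquad h(W^{\mathbf f}\mid A_{[1:M]})\to0,\qquad h(A_{[1:M]}\mid A_n,W^{\mathbf f})\to0.\tag{13}$$

**A tree of calls.** We build a random tree of depth $m$. Each node $v$ carries a server in $[1:M]$ and a query value for that server. We write $A_v$ for the resulting answer.

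The root $o$ carries server 1 and a sample of $Q_1$. At a node of depth less than $m$ that carries $(n,x)$, draw a fresh uniform nonzero $\mathbf f$. Then draw queries for $\mathbf f$ conditioned on $Q_n=x$. The other $M-1$ servers of $[1:M]$, with their queries, are the children of the node. By (3) and induction, every call in the tree has the law of a random call, so (13) applies to it.

Let $\Psi_v$ be the span of the coefficient vectors on the path from $o$ to $v$. These vectors are independent of each other and of the root. With probability tending to one, $\dim\Psi_v$ is the depth of $v$. By Lemma 1(b) and (13), in probability,
$$\iota(A_o;W^{\Psi_v})\to0,\qquad h(A_v\mid A_o,W^{\Psi_v})\to0.\tag{14}$$
Set $\delta_o=1$, and for $v\ne o$ set
$$\delta_v=\min\{h(A_v\mid A_o,W^{\Psi'}):\Psi'\text{ a hyperplane of }\Psi_v\}.$$

**At every leaf, $\delta_v\to0$ in probability.** Fix $\gamma>0$. With probability tending to one, $h(A_o,A_v)\le3$. In that case Lemma 1(a), applied to $X=(A_o,A_v)$, gives a space $\Phi$ of dimension at most $3/\gamma$ that depends only on the two query values.

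Given the root, the leaf has at most $q^\lambda$ possible query values. The probability that all $m$ vectors on the path lie in one of the corresponding spaces $\Phi$ is at most
$$\frac{q^{\lambda+3m/\gamma}}{(q^K-1)^m}\to0.$$
Otherwise, some hyperplane $\Psi'$ of $\Psi_v$ contains $\Psi_v\cap\Phi$. Lemma 1(a) then gives $\iota(A_o,A_v;W^{\Psi_v}\mid W^{\Psi'})\le\gamma m$, so
$$\delta_v\le h(A_v\mid A_o,W^{\Psi_v})+\gamma m.$$
Since $\gamma$ is arbitrary, the claim follows from (14).

**Finding a call that violates Lemma 3.** The tree has a fixed number of nodes. We can therefore choose one realization for each scheme so that all the limits above hold deterministically. Pass to a subsequence on which every $\delta_v$ converges.

Let $v$ be a deepest node with $\lim\delta_v>0$. Its depth $j$ is at most $m-1$. Consider the call made at $v$, with coefficient vector $\mathbf f$ and answers $A_{[1:M]}$, and put $\Psi=\Psi_v+\langle\mathbf f\rangle$. For each $n\le M$ there is a hyperplane $\Psi_n$ of $\Psi$ with
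$$h(A_n\mid A_o,W^{\Psi_n})\approx0.\tag{15}$$
For the server at $v$ we take $\Psi_v$, by (14). For the other servers, $\Psi_n$ exists because $\delta\to0$ at the children of $v$.

We claim that eventually $\mathbf f\notin\Psi_n$ for every $n$. Suppose that $\mathbf f\in\Psi_n$ along a subsequence. Then (13) and (15) give $h(A_v\mid A_o,W^{\Psi_n})\approx0$. The space $\Psi'=\Psi_n\cap\Psi_v$ is a hyperplane of $\Psi_v$. Submodularity and (14) give
$$\begin{aligned}h(A_v,W^{\Psi'}\mid A_o)&\le h(A_v,W^{\Psi_n}\mid A_o)+h(A_v,W^{\Psi_v}\mid A_o)-h(A_v,W^{\Psi}\mid A_o)\\&\lesssim j+j-(j+1)\approx h(W^{\Psi'}\mid A_o).\end{aligned}$$
Thus $\delta_v\to0$, contrary to the choice of $v$.

Let $\mathbf f_1,\dots,\mathbf f_j$ be a basis of $\Psi_v$. By the claim, each $\Psi_n$ has a basis $(\mathbf f_i+a_{n,i}\mathbf f)_{i\le j}$ for some $a_n\in\mathbb F_q^j$. Pass to a subsequence on which the $a_n$ are constant. Take $Y=W^{\mathbf f}$, let $V$ have rows $W^{\mathbf f_i}$, and replace $S$ by $(S,A_o)$. The hypotheses of Lemma 3 then follow from (13)–(15). Hence
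$$M-1\le jb\le(m-1)b<M-1.$$
This contradiction proves the converse. ∎

## V. Proof of Theorem 2: Converse

We keep the notation of Section IV and may assume that $R$ is bounded away from zero. Let $\kappa=\min\{\lceil1/\mu\rceil,M\}$, so that $(\kappa-1)\mu<1$. For a random call, put $X=A_{[M-\kappa+1:M]}$.

Fix $\gamma>0$. By Markov's inequality, $h(X)\le1/\gamma$ except with probability at most $\gamma/R$. When this bound holds, Lemma 1(a) gives a space $\Phi$ of dimension at most $\gamma^{-2}$, determined by the $\kappa$ queries.

Given $Q_M$, the vector $\mathbf f$ is still uniform, by (3). The possible spaces $\Phi$ together contain at most $q^{(\kappa-1)\lambda+\gamma^{-2}}=o(q^K)$ vectors. If $\mathbf f\notin\Phi$, then $\iota(X;W^{\mathbf f})\le\gamma$. This quantity never exceeds $1$, and $\gamma$ is arbitrary, so $\mathbb E\,\iota(X;W^{\mathbf f})\to0$.

Now take expectations in
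$$1=h(W^{\mathbf f})\le\iota(X;W^{\mathbf f})+h(A_{[1:M-\kappa]})+h(W^{\mathbf f}\mid A_{[1:M]}).$$
By (4), we obtain $1\lesssim\sum_{n\le M-\kappa}d_n\le(M-\kappa)/(NR)$, which is the stated bound. ∎

## VI. Proof of Theorems 1 and 2: Achievability

The scheme combines cross subspace alignment [2] with field traces [7]–[10]. To pack several users into one query symbol, we place their coefficients at conjugate poles. The trace then adds their contributions, so these need not be recovered separately as they are in [7].

Let $\mathbb F_{q_0}$ be a subfield with $q=q_0^{b_0}$. Write $\sigma(x)=x^{q_0}$, and let $\mathrm{Tr}$ be the trace onto $\mathbb F_{q_0}$.

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_N\in\mathbb F_{q_0}$ and $\beta_1,\dots,\beta_m\in\mathbb F_q$. Suppose that the $\alpha_n$ and the elements $\beta_{ig}=\sigma^g(\beta_i)$, $0\le g<b_0$, are all distinct. If $1\le\kappa\le b_0$ and $1\le M-\kappa\le mb_0$, then for every $K$ there is a zero-error scheme with $R=(M-\kappa)/N$ and $\lambda=m\lceil K/\kappa\rceil$.*

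*Proof.* Take $L=M-\kappa$. Let $\mathcal C\subseteq\mathbb F_{q_0}^N$ consist of the evaluations at the $\alpha_n$ of all polynomials over $\mathbb F_{q_0}$ of degree less than $E+\kappa$. It has codimension $L$. Define
$$\pi:\mathbb F_q^m\to\mathbb F_{q_0}^N/\mathcal C,\qquad \pi(y)=\Big(\sum_i\mathrm{Tr}\frac{y_i}{\alpha_n-\beta_i}\Big)_{n}+\mathcal C.$$

This map is onto. Indeed, put $B(x)=\prod_{i}\prod_{g<b_0}(x-\beta_{ig})$. By counting, the functions $\sum_{i,g}\sigma^g(y_i)/(x-\beta_{ig})$ are exactly the fractions $P/B$ with $P\in\mathbb F_{q_0}[x]$ and $\deg P<mb_0$. Adding polynomials of degree less than $E+\kappa$ gives every numerator of degree less than $mb_0+E+\kappa$. This number is at least $N$.

Choose $\mathbb F_q$-linear maps $G_1,\dots,G_{b_0}:\mathbb F_q^L\to\mathbb F_q^m$ such that $w\mapsto(\pi(G_tw))_t$ is injective. Such maps exist: under a random choice, each of the $q^L-1$ nonzero vectors is sent to zero with probability $q_0^{-Lb_0}=q^{-L}$.

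*Upload phase.* Index the users by pairs $(g,u)$ with $0\le g<\kappa$ and $1\le u\le\lceil K/\kappa\rceil$. Unused pairs contribute zero. Let $\ell_{ig}$ be the polynomial of degree $\kappa-1$ that equals $1$ at $\beta_{ig}$ and $0$ at $\beta_{ig'}$ for the other $g'<\kappa$. For all $t$ and $i$, user $(g,u)$ sends server $n$ the value at $\alpha_n$ of
$$D^{t,i}_{g,u}(x)=\ell_{ig}(x)\Big[\sigma^g\big((G_tW_{g,u})_i\big)+(x-\beta_{ig})Z^{t,i}_{g,u}(x)\Big].\tag{16}$$
The $Z^{t,i}_{g,u}$ are independent uniform polynomials over $\mathbb F_q$ of degree less than $E$. One user also draws independent uniform words $c^1,\dots,c^{b_0}\in\mathcal C$ and sends their $n$-th entries to server $n$.

*Computation phase.* With independent uniform $Z'_{i,u}\in\mathbb F_q$, the collector sends server $n$ the values at $\alpha_n$ of
$$Q_{i,u}(x)=Z'_{i,u}+\sum_{g<\kappa}\frac{\sigma^g(f_{g,u})}{x-\beta_{ig}}.$$
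For $t\in[1:b_0]$, the server returns
$$A_n^t=c_n^t+\mathrm{Tr}\sum_{i,g,u}D^{t,i}_{g,u}(\alpha_n)\,Q_{i,u}(\alpha_n).$$

*Decodability.* The product $D^{t,i}_{g,u}Q_{i,u}$ equals
$$\frac{\sigma^g\big(f_{g,u}(G_tW_{g,u})_i\big)}{x-\beta_{ig}}$$
plus a polynomial of degree less than $E+\kappa$. The trace is invariant under $\sigma$, and $\sigma$ fixes each $\alpha_n$. So $(A_n^t)_n$ lies in the coset $\pi(G_tW^{\mathbf f})$. These cosets determine $W^{\mathbf f}$.

*Privacy.* Given all messages and $Z'$, the words $c^t$ make the answer vectors independent and uniform on these cosets, which proves (2). The bracket in (16) is uniform at any $E$ of the points $\alpha_n$, which proves (1). Each query is uniform, which proves (3).

Each server returns $b_0$ uniform symbols of $\mathbb F_{q_0}$. Hence $H(A_n)=1$ and $R=L/N$. ∎

For Theorem 1, take $q_0=p$, $\kappa=1$ and $m=m^*$. If $b=1$, the $N+m<2N$ distinct points exist in $\mathbb F_p$. If $b\ge2$, let $\beta$ generate $\mathbb F_q$ over $\mathbb F_p$. The $p$ generators $\beta+c$, $c\in\mathbb F_p$, meet at least $\lceil p/b\rceil\ge m$ conjugacy classes. Take the $\beta_i$ from different classes.

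For Theorem 2, we may assume $\kappa=\lceil1/\mu\rceil\le M-1$. Take $m=1$ and let $\beta_1$ generate $\mathbb F_q$ over $\mathbb F_{q_0}$. Then $\lambda/K\to1/\kappa\le\mu$.

In both cases, longer messages can be handled block by block with the same query.

## VII. Proof of Theorem 3: Achievability with Many Servers

We first let a group of servers evaluate an arbitrary table at a hidden point, with little overhead in either the query or the download. The proof splits monomials according to their degree in each share, an idea from polynomial-based PIR [16], [17]. Here the variables of the polynomial describe the server, and the decoder discards all terms of low degree.

**Lemma 5.** *For every $\epsilon\in(0,1)$ there exist*

- *positive integers $u,w,g,\ell$ with $w\le(1+\epsilon)u$ and $\ell\ge(1-\epsilon)g$,*
- *a set $\mathcal A$ of $g$ tuples $a=(a_\phi)_{\phi\in\mathbb F_q^u}$ with $a_\phi\in\mathbb F_q^w$, and*
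- *a linear map $\pi:\mathbb F_q^{\mathcal A}\to\mathbb F_q^\ell$,*

*with the following property. For every table $\tau:\mathbb F_q^u\to\mathbb F_q^\ell$ there is a function $P:\mathcal A\times\mathbb F_q^w\to\mathbb F_q$ such that*
$$\pi\big((P(a,z+a_\phi))_{a\in\mathcal A}\big)=\tau(\phi)\quad\text{for all }z\text{ and }\phi.$$

*Proof.* Choose $\theta\in(0,1)$ such that $\zeta=1+\theta+\dots+\theta^{q-1}$ satisfies $\zeta^{1+\epsilon}>q$. Choose $r$ with $\theta^r\le\epsilon/2$. Put $w=\lfloor(1+\epsilon)u\rfloor$ and $s=w(q^u-1)$, and take $u$ so large that
$$q^u(w+1)^{2r}\zeta^{-w}+u\zeta^{-s}\le\epsilon/2.$$

The tuples $a$ with $a_0=0$ form the space $\mathbb F_q^s$. Let $\mathcal P_e$ be the space of polynomial functions of degree at most $e$ on it, and let $n_e=\dim\mathcal P_e$. We set $\mathcal P_e=0$ for $e<0$.

For each $\phi$, the $q^u-1$ blocks $a_\psi-a_\phi$, $\psi\ne\phi$, form a coordinate system. The monomials in these coordinates with exponents below $q$ and degree at most $e$ form a basis of $\mathcal P_e$. Call such a monomial *$\phi$-good* if it has degree at least $2r-1$ in every block. Let $n'_e$ count the remaining ones. This number does not depend on $\phi$.

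A block has at most $(w+1)^{2r}$ monomials of degree below $2r-1$. Therefore
$$\sum_{e\ge0}\theta^en_e=\frac{\zeta^s}{1-\theta},\qquad\sum_{e\ge0}\theta^en'_e\le\frac{q^u(w+1)^{2r}\zeta^{s-w}}{1-\theta}.$$
It follows that $\sum_e\theta^e(n_{e-r}+n'_e+u)\le\epsilon\sum_e\theta^en_e$. Fix an $e$ with $n_{e-r}+n'_e+u\le\epsilon n_e$, and put
$$g=n_e,\qquad \ell=n_e-n_{e-r}-n'_e-u.$$
Choose a set $\mathcal A$ of $g$ points such that evaluation identifies $\mathcal P_e$ with $\mathbb F_q^{\mathcal A}$.

For each $\phi$, the $\phi$-good monomials span a subspace of $\mathcal P_e/\mathcal P_{e-r}$ of dimension at least $\ell+u$. A random linear map from this quotient to $\mathbb F_q^\ell$ fails to be onto on that subspace with probability less than $q^{-u}$. So some $\pi$ vanishes on $\mathcal P_{e-r}$ and is onto on all $q^u$ of these subspaces.

Let $F$ be a $\phi$-good monomial. Put $y_\psi=a_\psi-x$ for every $\psi$, so that $a_\psi-a_\phi=y_\psi-y_\phi$. Expand $F$ formally in the $y$ variables. Let $P_F(a,x)$ be the sum of the terms whose degree in the block $y_\phi$ is less than $r$.

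The substitution $x=z+a_\psi$ turns $y_\psi$ into the constant $-z$ and leaves the other blocks affine in $a$. There are two cases.

- If $\psi=\phi$, every discarded term has degree at least $r$ in this constant block. Hence $P_F(\cdot,z+a_\phi)\in F+\mathcal P_{e-r}$.
- If $\psi\ne\phi$, every retained term has degree at least $(2r-1)-(r-1)=r$ in $y_\psi$. Hence $P_F(\cdot,z+a_\psi)\in\mathcal P_{e-r}$.

Thus $P_F$ realizes the table that equals $\pi(F)$ at $\phi$ and zero elsewhere. Linear combinations of these functions realize every table. ∎

Now let $\epsilon<1/2$ and $N\ge g\lceil1/\epsilon\rceil(E+1)$. Form $B=\lfloor N/g\rfloor$ groups of servers, each indexed by $\mathcal A$, and leave the other servers unused. Put $B'=\lfloor B/(1+\epsilon)\rfloor$, so that $B'-E\ge(1-2\epsilon)B>0$.

Apply Lemma 5 to $t$ tables with the same query, where $q^{t\ell}\ge B$. The table values may then be viewed as elements of the field $\mathbb K=\mathbb F_{q^{t\ell}}$. Let $H_1,\dots,H_B\in\mathbb K^{B'-E}$ be the columns of a Vandermonde matrix with distinct nodes, and take $W_k\in\mathbb K^{B'-E}$.

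*Upload phase.* Split the users into blocks of $u$, padding the last block with zeros. Assign $B'$ groups to each block in cyclic order, so that the loads of the groups differ by at most one. User $k$ draws elements $x_{k,i}\in\mathbb K$, one for each assigned group $i$, uniformly subject to $\sum_iH_ix_{k,i}=W_k$. It sends $x_{k,i}$ to every server of group $i$. Any $E$ of these elements are independent of $W_k$, because the remaining $B'-E$ columns are linearly independent. This proves (1).

*Computation phase.* Consider a block with coefficients $\phi\in\mathbb F_q^u$ and one of its groups $i$. The collector draws a fresh uniform $z$ and sends $z+a_\phi$ to server $a$ of that group. This proves (3).

All servers of the group know the table $\tau(\psi)=\sum_k\psi_kx_{k,i}$, where $k$ runs over the block. They select the functions of Lemma 5 by a fixed rule and evaluate them at their queries. Each server returns the sum of its values over all its blocks.

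Applying $\pi$ to the answers of group $i$ gives $\sum_kf_kx_{k,i}$, summed over the users assigned to that group. Multiplying by $H_i$ and summing over $i$ gives $W^{\mathbf f}$.

This decoder is a fixed linear map. As in Section VI, one user uploads the components of a uniform element of its kernel, and the servers add them to their answers. The answers are then uniform on the preimage of $W^{\mathbf f}$, which proves (2).

Finally,
$$\lambda\le w\Big(\Big\lceil\frac Ku\Big\rceil\frac{B'}B+1\Big)\le K+O(1),\qquad R\ge\frac{(B'-E)\,t\ell}{Bgt}\ge1-3\epsilon.$$
Replacing $\epsilon$ by $\epsilon/3$ proves Theorem 3. ∎

## VIII. Conclusion

In characteristic at least $2N$, the asymptotic capacity of privacy-preserving epidemiological data collection costs exactly $\lceil(N-E-1)/b\rceil$ query symbols per user. The lower bound holds over every finite field. Over the extension fields of Theorem 2, the whole tradeoff is a staircase. Over any fixed field, one symbol per user gives nearly the full rate when $N/(E+1)$ is large, although the cost of the exact capacity grows linearly with $N-E$.

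We have not determined the whole function $C(\mu)$ over prime fields, nor whether the bound of Theorem 1 is always tight in small characteristic.
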